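# Estimating the Discrepancy of a Parametric Model under Density Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inadequacy index of a parametric regression model is the share of its residual variation that is due to misspecification. It is natural to compute it only where the design density exceeds a level $\delta$, but the available root-$n$ theory treats this region as known. We find the minimax rate when it is unknown. We assume independent observations, a bounded response, $d\ge2$ covariates with bounded support, and a smooth model with compact parameter set. The density, the regression function and the conditional variance are Hölder of known order $\beta>1$, and the gradient of the density does not vanish near the level $\delta$. The rate is then $n^{-\rho}$, with
$$\rho=\min\left\{\frac{\beta}{2\beta+1},\ \frac{4\beta-2}{4\beta+d+1},\ \frac{\beta^2}{2\beta+d}\right\}.$$
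This holds up to constants when the minimum is attained only by the first term or only by the second, and up to logarithmic factors otherwise. The probability content of a density level set has the same rate. If the conditional variance is not assumed smooth, the exponent for the index drops to $\beta/(2\beta+d)$.

KEY WORDS: Density level set; Higher-order bias correction; Inadequacy index; Minimax rate; Model misspecification; Trimming.

Short title: Discrepancy under Density Trimming

## 1 Introduction

A nonparametric fit is unreliable where the covariates are sparse, so a parametric model is usually compared with the true regression function on only part of the covariate space. El Ghouch, Genton and Bouezmarni (2010), building on Doksum and Samarov (1995), measure lack of fit by a weighted $L^2$-distance and by the associated inadequacy index $\zeta^2$. They prove root-$n$ asymptotic normality when the weight function $\varphi$ is known. As an example they suggest $\varphi=I\{f>\delta\}$, where $f$ is the design density. This weight is known only if $f$ is. We ask how accurately the index can be estimated when the region $\{f>\delta\}$ must be learned from the data.

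Several literatures come close to this question. Density trimming is a standard device in semiparametric regression (Robinson, 1988; Härdle and Stoker, 1989). There the level tends to zero and does not enter the parameter. On a known region, quadratic regression functionals can be estimated at the root-$n$ rate once the smoothness exceeds $d/4$; see Robins et al. (2008) and McClean et al. (2024). The level set itself can be estimated at the rate $n^{-\beta/(2\beta+d)}$ (Tsybakov, 1997; Rigollet and Vert, 2009), and Cadre (2006) and Qiao (2021) study kernel plug-in estimators of such sets and of integrals on their boundaries. The closest work is that of Chen and Gao (2025) on integrals over submanifolds and upper contour sets. For the latter they identify the one-dimensional rate $n^{-\beta/(2\beta+1)}$ and attain it when the smoothness is large enough relative to $d$. To our knowledge the minimax rate at lower smoothness has not been determined, even for the probability content $P\{f(X)>\delta\}$.

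We determine the minimax exponent for every $\beta>1$ and $d\ge2$, for independent data with a bounded response and a regular level set. When the density, the regression function and the conditional variance are all $\beta$-smooth, it is the minimum of
$$\rho_1=\frac{\beta}{2\beta+1},\qquad \rho_2=\frac{4\beta-2}{4\beta+d+1},\qquad \rho_3=\frac{\beta^2}{2\beta+d}. \tag{1}$$
So the root-$n$ rate is never attainable, and the one-dimensional rate fails beyond an explicit dimension. Each of $\rho_2$ and $\rho_3$ is the strict minimum for some $(\beta,d)$. We also show that smoothness of the conditional variance, which is not needed for a known weight, now matters: without it no estimator improves on the exponent of the plug-in method.

Our tools have precedents. Taylor expansion around a pilot estimator, and lower bounds by random signs, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Discarding selected products of high-resolution terms is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). Priors with matching moments are from Lepski, Nemirovski and Spokoiny (1999). The exponent $\rho_3$ is analogous to the rates for functionals of limited smoothness in Koltchinskii and Zhilova (2021). The additional difficulty here is that the $k$th derivative of the functional lives on a hypersurface and involves $k-1$ derivatives of its arguments.

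Section 2 defines the parameter and the estimator. Section 3 bounds the error for a general trimmed functional. Section 4 gives the minimax rates for the index. All proofs are in the Appendix.

## 2 Estimation Procedure

### 2.1 Problem setting

We observe $n$ independent copies $(X_l,Y_l)$ of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$. Let $f$ be the density of $X$, $m(x)=\mathbb E(Y|X=x)$ and $v(x)=\mathbb Var(Y|X=x)$. The parametric model is $\mathcal M=\{m(\theta,\cdot):\theta\in\Theta\}$, with $\Theta\subset\mathbb R^q$.

Fix $\beta>1$ and put $p=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the largest of the sup norms of the partial derivatives $D^\alpha g$, $|\alpha|\le p$, and of the $(\beta-p)$-Hölder constants of those with $|\alpha|=p$, all taken on $\mathbb R^d$.

### 2.2 The parameter of interest

Fix $\delta>0$ and let $\varphi=I\{f>\delta\}$. Define
$$T(\theta)=\mathbb E[(m(X)-m(\theta,X))^2\varphi(X)],\qquad T^*=\min_{\theta\in\Theta}T(\theta),\qquad N=\mathbb E[v(X)\varphi(X)].$$
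The inadequacy index of El Ghouch et al. (2010) for this weight is
$$\zeta^2=\frac{T^*}{T^*+N}.$$

Put $F=(f,\ fm,\ f(m^2+v))$. Both $T(\theta)$ and $N$ have the form
$$\Psi=\int G(x,F(x))\,I\{f(x)>\delta\}\,dx, \tag{2}$$
where $G(x,z)$ is infinitely differentiable on $\{z\in\mathbb R^3:z_1>0\}$. Indeed, $G=(z_2-m(\theta,x)z_1)^2/z_1$ gives $T(\theta)$ and $G=z_3-z_2^2/z_1$ gives $N$. The choice $G=z_1$ gives the probability content $\Pi(f)=P\{f(X)>\delta\}$. We therefore estimate (2) for a general smooth $G$.

### 2.3 The multiscale kernel smoother

Split the sample into folds $I_0,\dots,I_{p+1}$ of size $\lfloor n/(p+2)\rfloor$. Let $h_0=n^{-1/(2\beta+d)}$ and $h_j=2^{-j}h_0$, and let $J$ be the largest integer with $h_J\ge h_0^\beta$. For a kernel $K$ and $K_h=h^{-d}K(\cdot/h)$, put
$$\hat F_j^{(i)}(x)=\frac1{|I_i|}\sum_{l\in I_i}K_{h_j}(x-X_l)\,(1,Y_l,Y_l^2),\qquad \bar F_j=K_{h_j}*F.$$
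The pilot estimator is $\tilde F=\hat F_0^{(0)}$. We decompose $\bar F_J-\tilde F=U_0+\dots+U_J$, where
$$U_0=\bar F_0-\tilde F,\qquad U_j=\bar F_j-\bar F_{j-1}\quad(j\ge1).$$
Given the pilot, fold $i\ge1$ provides the unbiased estimators $\hat U_0^{(i)}=\hat F_0^{(i)}-\tilde F$ and $\hat U_j^{(i)}=\hat F_j^{(i)}-\hat F_{j-1}^{(i)}$.

### 2.4 Our estimator of $\Psi$

Let $H$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $H_n(t)=H(n(t-\delta))$ and, for $g:\mathbb R^d\to\mathbb R^3$,
$$\Psi_n(g)=\int G(x,g(x))\,H_n(g_1(x))\,dx.$$
Write $\Lambda_k(g)[u_1,\dots,u_k]$ for the $k$th derivative of $\Psi_n$ at $g$, obtained by differentiating under the integral sign. For $\mathbf j\in\{0,\dots,J\}^k$ let
$$\Lambda_{\mathbf j}=\Lambda_k(\tilde F)[U_{j_1},\dots,U_{j_k}],\qquad \hat\Lambda_{\mathbf j}=\Lambda_k(\tilde F)[\hat U^{(1)}_{j_1},\dots,\hat U^{(k)}_{j_k}].$$
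With $\underline h=\min_i h_{j_i}$, define
$$B_{\mathbf j}=\underline h^{1-k}\prod_{i=1}^k h_{j_i}^\beta,\qquad V_{\mathbf j}=\underline h^{1-k+(d-1)/2}\prod_{i=1}^k(nh_{j_i}^d)^{-1/2}.$$
Up to logarithms, these will bound the size of $\Lambda_{\mathbf j}$ and the error of $\hat\Lambda_{\mathbf j}$. We estimate a term only if that is cheaper than ignoring it:
$$\hat\Psi=\Psi_n(\tilde F)+\sum_{k=1}^{p+1}\frac1{k!}\sum_{\mathbf j\in\{0,\dots,J\}^k}\hat\Lambda_{\mathbf j}\,I\{V_{\mathbf j}\le B_{\mathbf j}\}. \tag{3}$$

## 3 Main Results

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend on $d,\beta,\delta,L$, on the model and on the fixed functions $K,H,G$, but not on $n$ or on the law of $(X,Y)$.

ASSUMPTIONS (A)

(A1) $\Theta$ is a compact box with nonempty interior, $(\theta,x)\mapsto m(\theta,x)$ is infinitely differentiable, and $N\ge1/L$.

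(A2) $f$ vanishes outside $D=[-L,L]^d$, $\|f\|_\beta\le L$, and $|\nabla f|\ge1/L$ on $\{|f-\delta|\le\delta/2\}$.

(A3) $|Y|\le1$ and $\|m\|_\beta\le L$.

(A4) $\|v\|_\beta\le L$.

(A5) $K$ is infinitely differentiable and supported in the unit ball, $\int K=1$, and $\int x^\alpha K(x)\,dx=0$ for $1\le|\alpha|\le p$.

Assumption (A1) is needed only for the index. It does not require the best parameter to be unique. The gradient condition in (A2) is the usual regularity condition for level sets. Assumption (A4) is examined in Section 4.3.

The first lemma expands $\Psi$ around the pilot.

LEMMA **1** *Under (A2)–(A5) there is an event $\mathcal E$, determined by fold $I_0$ and not depending on $G$, with $P(\mathcal E)\ge1-1/n$, on which*
$$\Big|\Psi-\Psi_n(\tilde F)-\sum_{k=1}^{p+1}\frac1{k!}\sum_{\mathbf j\in\{0,\dots,J\}^k}\Lambda_{\mathbf j}\Big|\le Cn^{-\rho_3}(\log n)^C+Cn^{-1}.$$

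The second controls each term. Put $\ell_{\mathbf j}=(\log n)^{k/2}$ if some $j_i=0$, and $\ell_{\mathbf j}=1$ otherwise.

LEMMA **2** *Under (A2)–(A5), on $\mathcal E$ and for $k\le p+1$,*
$$|\Lambda_{\mathbf j}|\le C\ell_{\mathbf j}B_{\mathbf j},\qquad \mathbb E\big[|\hat\Lambda_{\mathbf j}-\Lambda_{\mathbf j}|\ \big|\ I_0\big]\le C\ell_{\mathbf j}V_{\mathbf j}.$$

Let $\rho=\min(\rho_1,\rho_2,\rho_3)$, with the exponents in (1). Set $r_n=n^{-\rho}$ if the minimum is attained only by $\rho_1$ or only by $\rho_2$, and $r_n=n^{-\rho}(\log n)^C$ otherwise. The two lemmas lead to the following bound.

THEOREM **1** *Under (A2)–(A5),*
$$\mathbb E\big[|\hat\Psi-\Psi|\,I_{\mathcal E}\big]\le Cr_n.$$
*The constant depends on $G$ only through bounds on finitely many of its derivatives on a fixed compact set.*

## 4 Minimax Rates for the Trimmed Inadequacy Index

### 4.1 An optimal estimator of $\zeta^2$

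Let $\hat T(\theta)$ and $\hat N$ be given by (3) with the functions $G$ of Section 2.2. Put
$$\hat T^*=\max\{0,\min_\theta\hat T(\theta)\},\qquad \hat\zeta^2=\frac{\hat T^*}{\hat T^*+\max(\hat N,1/n)}. \tag{4}$$
Let $R_n$ be the infimum, over all estimators of $\zeta^2$, of the largest mean absolute error among laws satisfying (A1)–(A4). Set $\underline r_n=n^{-\rho}$ if $\rho\in\{\rho_1,\rho_2\}$, and $\underline r_n=n^{-\rho}(\log n)^{-\beta}$ otherwise.

THEOREM **2** *Let $d\ge2$ and $\beta>1$, and let $L$ be large enough in terms of $d,\beta,\delta$ and $\mathcal M$. Then*
$$c\,\underline r_n\le R_n\le Cr_n,$$
*and $\hat\zeta^2$ attains the upper bound. The same bounds hold for the minimax risk of estimating $\Pi(f)$ over densities satisfying (A2).*

### 4.2 The three regimes

The one-dimensional exponent $\rho_1$ is the minimum exactly when
$$d\le\min\{2\beta^2-\beta,\ 4\beta-1-2/\beta\}.$$
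Table 1 gives some examples. For twice differentiable functions the exponent is $2/5$ up to dimension six and $4/(d+4)$ thereafter.

Table 1: *The minimax exponent $\rho$*

| $\beta$ | $\rho=\rho_1$ | $\rho=\rho_2$ | $\rho=\rho_3$ |
|---|---|---|---|
| $3/2$ | $3/8$, $d\le3$ | never | $9/(4d+12)$, $d\ge3$ |
| $2$ | $2/5$, $d\le6$ | $2/5$, $d=6$ | $4/(d+4)$, $d\ge6$ |
| $3$ | $3/7$, $d\le10$ | $10/(d+13)$, $11\le d\le57$ | $9/(d+6)$, $d\ge57$ |
| $4$ | $4/9$, $d\le14$ | $14/(d+17)$, $d\ge15$ | never |

The proof of the lower bound shows where each exponent comes from. The first corresponds to moving the whole boundary of $\{f>\delta\}$ in one direction. The second corresponds to small bumps of random sign along the boundary, which cancel to first order but also change the slope of $f$ across it. The third arises because the boundary can be located only to within about $h_0^\beta$. Inside that band $f$ may carry a ripple of height about $h_0^{\beta^2}$. Even if the ripple is known, the data do not reveal whether the boundary lies on its crests or in its troughs.

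### 4.3 The role of the conditional variance

The root-$n$ theory for a known weight imposes no smoothness on $v$. Let $R_n'$ be the minimax risk under (A1)–(A3) alone.

THEOREM **3** *For $d$, $\beta$ and $L$ as in Theorem 2,*
$$c\,n^{-\beta/(2\beta+d)}(\log n)^{-1}\le R_n'\le C\,n^{-\beta/(2\beta+d)}(\log n)^{1/2}.$$

Since $\rho>\beta/(2\beta+d)$, dropping (A4) always costs a power of $n$.

REMARK **1**

- *The lower bounds also hold for any class of dependent sequences that contains the independent ones. The upper bounds are proved only for independent data and known $\beta$.*
- *We do not determine the logarithmic factors in the third regime, at ties between regimes, or in Theorem 3.*
- *The lower bounds concern the population region $\{f>\delta\}$ and use misspecified models. An index defined on an estimated region is a different parameter.*

## 5 Appendix

Under (A2)–(A4) we have $\|F\|_\beta\le C$. Call a continuously differentiable $g:\mathbb R^d\to\mathbb R^3$ *admissible* if $\|g-F\|_\infty\le\delta/4$ and all first partial derivatives of $g-F$ are bounded by $c_0=1/(4L\sqrt d)$. For such $g$ we have $\{g_1\ge3\delta/4\}\subset D$, and $|\nabla g_1|\ge3/(4L)$ on $\{|g_1-\delta|\le\delta/4\}$. Define the measure
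$$\mu_g(dx)=\{I_D(x)+H_n'(g_1(x))\}\,dx.$$

LEMMA **3** *Let $g$ be admissible.*

*(i) The measure $\mu_g$ has total mass at most $C$, and gives mass at most $Ch^{d-1}$ to any ball of radius $h\le2$. Moreover, $\mathrm{Leb}\{|f-\delta|\le t\}\le Ct$ for $t\le\delta/4$.*

*(ii) If $g$ is smooth and $k\le p+2$, then $\Lambda_k(g)[u_1,\dots,u_k]$ is a sum of at most $C$ terms of the form*
$$\int\omega\,\prod_{i=1}^kD^{\alpha_i}u_i\,\prod_lD^{\gamma_l}g\ d\mu_g,\qquad |\gamma_l|\ge2,\quad \sum_i|\alpha_i|+\sum_l(|\gamma_l|-1)\le k-1. \tag{5}$$
*Here one coordinate of each vector is taken, the second product may be empty, and $\omega$ is a function bounded by $C$ that does not depend on $u_1,\dots,u_k$.*

**Proof of Lemma 3**

(i) Choose $r_0\ge c$ such that each partial derivative of $f$ varies by at most $c_0$ on balls of radius $r_0$. Suppose that a ball of radius $h\le r_0$ contains a point $y$ with $|g_1(y)-\delta|\le\delta/4$. Then $|\partial_if(y)|\ge4c_0$ for some $i$, so $|\partial_ig_1|\ge2c_0$ on the whole ball. Integrating along lines parallel to the $i$th axis gives
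$$\int_{\rm ball}\eta(g_1(x))\,dx\le Ch^{d-1}\int\eta$$
for every $\eta\ge0$ supported in $[3\delta/4,5\delta/4]$. Larger balls, and $D$, are covered by at most $C$ balls of radius $r_0$. Take $\eta=H_n'$ for the first two claims. For the last, take $g=F$ and $\eta=I_{[\delta-t,\delta+t]}$.

(ii) By Leibniz's rule, $\Lambda_k(g)$ is a sum of terms $\int H_n^{(r)}(g_1)A\,dx$ with $0\le r\le k$. Here $A$ is a derivative of $G$ at $(x,g)$, multiplied by one coordinate of each $u_i$. For $r\le1$ this is already of the form (5). For $r\ge2$ put $W=\nabla g_1/|\nabla g_1|^2$. Since $H_n^{(r)}(g_1)=W\cdot\nabla\{H_n^{(r-1)}(g_1)\}$,
$$\int H_n^{(r)}(g_1)A\,dx=-\int H_n^{(r-1)}(g_1)\,\mathrm{div}(AW)\,dx.$$
Apply this $r-1\le k-1$ times. At each step one derivative falls on a factor $D^{\alpha_i}u_i$, on a factor $D^{\gamma_l}g$, or on a smooth coefficient depending on $(x,g,\nabla g)$. In the last case it creates at most one new factor with $|\gamma_l|=2$. So each step raises the sum in (5) by at most one. The coefficients are bounded where $H_n'(g_1)\neq0$, because $g$ is admissible. □

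By part (i), whenever $\|g-F\|_\infty\le\varepsilon\le\delta/8$,
$$|\Psi_n(g)-\Psi|\le C(\varepsilon+1/n). \tag{6}$$
Indeed, $H_n(g_1)$ and $I\{f>\delta\}$ agree outside $\{|f-\delta|\le\varepsilon+1/n\}$.

**Proof of Lemma 1**

Let $\mathcal E$ be the event that
$$\|D^\alpha U_0\|_\infty\le C(\log n)^{1/2}h_0^{\beta-|\alpha|}\qquad\text{for all }|\alpha|\le p+2. \tag{7}$$
At a fixed point, $h_0^{|\alpha|}D^\alpha U_0$ is an average of independent centred variables bounded by $Ch_0^{-d}$, with variances at most $Ch_0^{-d}$. Also $nh_0^d=h_0^{-2\beta}$ is a positive power of $n$. Bernstein's inequality on a grid of polynomially small mesh therefore gives $P(\mathcal E)\ge1-1/n$ for a suitable $C$.

By (A5), $K_{h_j}-K_{h_{j-1}}$ and its derivatives annihilate polynomials of degree $p$. Hence
$$\|D^\alpha U_j\|_\infty\le Ch_j^{\beta-|\alpha|}\qquad(j\ge1,\ |\alpha|\le p+2). \tag{8}$$
Similarly, $\|\bar F_j-F\|_\infty\le Ch_j^\beta$ and $\|\nabla\bar F_j-\nabla F\|_\infty\le Ch_j^{\beta-1}$. As $\beta>1$, on $\mathcal E$ every point of the segment from $\tilde F$ to $\bar F_J$ is admissible. Since $\nabla F$ is bounded, (7) also gives
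$$\|D^\gamma\tilde F\|_\infty\le Ch_0^{1-|\gamma|}\qquad(1\le|\gamma|\le p+2). \tag{9}$$

We have $h_0^\beta\le h_J<2h_0^\beta$ and $h_0^{\beta^2}=n^{-\rho_3}$. By (6), $|\Psi_n(\bar F_J)-\Psi|\le C(n^{-\rho_3}+n^{-1})$. Put $U=\bar F_J-\tilde F$ and $k=p+2$. By Taylor's formula it remains to bound $\Lambda_k(g)[U,\dots,U]$ for $g=\tilde F+tU$, $0\le t\le1$.

Since $J\le C\log n$, (7)–(9) yield
$$\|D^\alpha U\|_\infty\le C\log n\,\big(h_0^{\beta-|\alpha|}+h_J^{\beta-|\alpha|}\big),\qquad \|D^\gamma g\|_\infty\le C\log n\,\big(h_0^{1-|\gamma|}+h_J^{\beta-|\gamma|}\big).$$
Insert these bounds in (5) and expand the product. We omit constants and powers of $\log n$.

The term that uses the first summand in every factor is at most $h_0^{k\beta-(k-1)}$. This is at most $h_0^{\beta^2}$, because $k-1\ge\beta$.

For the other terms, note that both summands are at most $h_0^\beta h_J^{-|\alpha|}$ in a factor $D^\alpha U$, and at most $h_J^{1-|\gamma|}$ in a factor $D^\gamma g$. These crude bounds multiply to at most $h_0^{k\beta}h_J^{1-k}\le h_J$. A second summand improves on its crude bound by the factor $(h_J/h_0)^\beta\le2h_J^{\beta-1}$ in the first case, and by $h_J^{\beta-1}$ in the second. So every remaining term is at most of order $h_J^\beta\le Cn^{-\rho_3}$. □

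**Proof of Lemma 2**

Work on $\mathcal E$, conditionally on $I_0$, and write $\mu=\mu_{\tilde F}$. By (9), in each term (5) the derivatives of $\tilde F$ contribute at most $C\underline h^{-(k-1-\sum|\alpha_i|)}$. Together with (7), (8) and Lemma 3(i), this proves the first bound.

For the second we need two estimates. First, since $h_j^{2\beta}\le(nh_j^d)^{-1}$,
$$\mathbb E|D^\alpha\hat U_j^{(i)}(x)|^2\le Ch_j^{-2|\alpha|}(nh_j^d)^{-1}, \tag{10}$$
with an extra factor $\log n$ when $j=0$.

Second, for any fixed function $w$ and each coordinate,
$$\mathbb E\Big(\int w\,D^\alpha(\hat U_j^{(i)}-U_j)\,d\mu\Big)^2\le Ch_j^{-2|\alpha|}(nh_j)^{-1}\int w^2d\mu. \tag{11}$$
To see this, note that the integral is a centred average over fold $i$, with a kernel bounded by $Ch_j^{-d-|\alpha|}I\{|x-y|\le2h_j\}$. As $f$ and $Y$ are bounded, its variance is at most
$$\frac Cn\,h_j^{-2d-2|\alpha|}\int\Big(\int_{|x-y|\le2h_j}|w(x)|\,\mu(dx)\Big)^2dy.$$
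By Cauchy–Schwarz and Lemma 3(i), the square is at most $Ch_j^{d-1}\int_{|x-y|\le2h_j}w^2d\mu$. Integration in $y$ gives (11).

By symmetry we may assume $j_1\le\dots\le j_k$. Write
$$\hat\Lambda_{\mathbf j}-\Lambda_{\mathbf j}=\sum_{i=1}^k\Lambda_k(\tilde F)\big[\hat U^{(1)}_{j_1},\dots,\hat U^{(i-1)}_{j_{i-1}},\ \hat U^{(i)}_{j_i}-U_{j_i},\ U_{j_{i+1}},\dots,U_{j_k}\big].$$
Represent the $i$th summand by (5). Apply (11) conditionally on the earlier folds, then (10) and independence to those folds, and (7)–(8) to the later arguments. Its root mean square is at most
$$C\ell_{\mathbf j}\,\underline h^{1-k}(nh_{j_i})^{-1/2}\prod_{l<i}(nh_{j_l}^d)^{-1/2}\prod_{l>i}h_{j_l}^\beta.$$
Now $h_{j_i}\ge\underline h=h_{j_k}$ and $h_{j_l}^\beta\le h_{j_{l-1}}^\beta\le(nh_{j_{l-1}}^d)^{-1/2}$. So this is at most $C\ell_{\mathbf j}V_{\mathbf j}$. □

**Proof of Theorem 1**

By Lemmas 1 and 2 it suffices to show that
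$$\sum_{k\le p+1}\sum_{\mathbf j}\ell_{\mathbf j}\min(B_{\mathbf j},V_{\mathbf j})\le Cr_n.$$
Assume $j_1\le\dots\le j_k$ and write $h_{j_i}=n^{-a_i}$. Put $a_0=1/(2\beta+d)$, $a=a_k$ and $s=\sum_{i<k}(a_i-a_0)$. Then
$$a_0\le a\le\beta a_0,\qquad 0\le s\le(k-1)(a-a_0). \tag{12}$$
Using $(1-da_0)/2=\beta a_0$, we find $\min(B_{\mathbf j},V_{\mathbf j})=n^{-\Phi_k(a,s)}$, where
$$\Phi_k(a,s)=(k-1)(\beta a_0-a)+\max\Big\{\beta(a+s),\ \frac{1-a-ds}2\Big\}.$$

For $k=1$ we have $s=0$ and $\Phi_1\ge\rho_1$, with equality only at $a=1/(2\beta+1)$.

For $k\ge2$ the region (12) is a triangle. Through each interior point passes a line on which the two arguments of the maximum differ by a constant, and $\Phi_k$ is affine on that line. So each interior value is a strict convex combination of the values at two distinct boundary points. We examine the three edges.

- On $s=0$ we have $\Phi_k\ge\rho_1$. Equality requires $a=\beta a_0=1/(2\beta+1)$, and hence $\rho_1=\rho_3$.
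- On $a=\beta a_0$ we have $\Phi_k\ge\beta^2a_0=\rho_3$.
- On the third edge all $a_i$ equal $a$. Then $\Phi_k$ is the maximum of $(k\beta-k+1)a$ and a strictly decreasing affine function of $a$. The two meet at $a=k/(2k\beta+1+(k-1)d)$. So, with equality only at that point,
$$\Phi_k\ge e_k:=\frac{k(\beta-1)+1}{2\beta+1+(d-1)(1-1/k)}.$$

We have $e_2=\rho_2$. If $3\le k\le p+1$, then $\beta>2$. The numerator of $e_k$ then exceeds $(k+1)/3$ times that of $e_2$, while its denominator is at most $2(k-1)/k$ times that of $e_2$. Since $(k-2)(k-3)\ge0$, it follows that $e_k>\rho_2$.

Thus $\Phi_k\ge\rho$ in all cases. There are $O((\log n)^{p+1})$ terms, which proves the bound with a logarithmic factor.

Suppose now that the minimum defining $\rho$ is attained only by $\rho_{k^*}$, with $k^*\in\{1,2\}$. By the above, $\min\Phi_k>\rho$ for $k\ne k^*$, so those terms sum to $o(n^{-\rho})$. Moreover, $\Phi_{k^*}$ equals $\rho$ at no more than one point. At that point all $a_i$ equal $1/(2\beta+1)$ or $2/(4\beta+d+1)$, respectively, and both values exceed $a_0$ because $d\ge2$.

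A piecewise affine convex function on a polytope grows at least linearly away from a unique minimizer. The terms with $k=k^*$ therefore decay geometrically in the distance of $\mathbf j$ from that point. Those carrying a logarithm have $a_1=a_0$ and are polynomially smaller. So the sum is $O(n^{-\rho})$. The remainder in Lemma 1 is $o(n^{-\rho})$ in this case. □

**Proof of Theorem 2**

*Upper bound.* Let $Z(\theta)=\hat T(\theta)-T(\theta)$. Both (2) and (3) are linear in $G$. Theorem 1 therefore applies to each $\theta$-derivative of $Z$, uniformly in $\theta$. Iterating the one-dimensional Sobolev inequality on the box $\Theta$ gives
$$\sup_\theta|Z(\theta)|\le C\sum_{\alpha\in\{0,1\}^q}\int_\Theta|\partial_\theta^\alpha Z|\,d\theta.$$
Hence $\mathbb E[\sup_\theta|Z(\theta)|\,I_{\mathcal E}]\le Cr_n$. From (4) and $N\ge1/L$,
$$|\hat\zeta^2-\zeta^2|\le L\big(\sup_\theta|Z(\theta)|+|\hat N-N|\big).$$
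Off $\mathcal E$ the error is at most one. For $\Pi(f)$, take $Y=0$ and $G=z_1$, and truncate $\hat\Psi$ to $[0,1]$.

*A base density.* Fix a smooth, compactly supported density $f_*$ with two properties. First, $\nabla f_*\neq0$ on $\{|f_*-\delta|\le3\delta/4\}$. Second, for some $\lambda,\varrho>0$,
$$f_*(x)=\delta+\lambda x_1\ge\delta/2\qquad\text{on }Q=[-2\varrho,2\varrho]^d.$$
For example, compose the gauge of a smooth convex body having a flat face with a smooth nonincreasing profile. Let the profile equal $2\delta$ near zero, be affine while its values lie in $[\delta/4,7\delta/4]$, and vanish eventually. Then dilate and translate.

Fix also a ball $O\subset\{f_*>\delta\}$ disjoint from $Q$. All densities below equal $f_*$ outside $Q$.

*Reduction to a functional of $f$.* The model, restricted to $O$, is a compact subset of $L^2(O)$ and a Lipschitz image of $\Theta\subset\mathbb R^q$. So it contains no $(q+1)$-dimensional ball. We may therefore fix a smooth $m$ supported in $O$, with $|m|\le1/4$ and
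$$\min_\theta\int_O(m-m(\theta,\cdot))^2>0.$$
Then $c\le T^*\le C$ for all our densities.

Let $v_0$ be a known function with values in $[1/8,3/8]$. Let $v_1=v_0+\chi_O/8$, where $0\le\chi_O\le1$ is a nonzero smooth function supported in $O$. From a sample of $X$ alone we can simulate $Y=m(X)\pm v_i(X)^{1/2}$, with a fair random sign, for both $i=0$ and $i=1$. These responses satisfy $|Y|\le1$.

Write $N_i$ and $\zeta_i^2$ for the corresponding parameters. Then $N_i\ge c$, and $N_1-N_0=c_*$ is a known positive constant. Since $\zeta_i^{-2}-1=N_i/T^*$,
$$N_0=c_*\,\frac{\zeta_0^{-2}-1}{\zeta_1^{-2}-\zeta_0^{-2}}.$$
Here $\zeta_i^2\ge c$ and the denominator is $c_*/T^*\ge c$. So $N_0$ is a Lipschitz function of $(\zeta_0^2,\zeta_1^2)$ on the relevant set, and this function extends to a Lipschitz function on $\mathbb R^2$. An estimator of $\zeta^2$ with risk $R$ thus yields a randomized estimator of $N_0$, based on the covariates only, with risk at most $CR$.

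In this proof we take $v_0=1/4$. Then (A4) holds and $N_0=\Pi(f)/4$, so it suffices to bound the risk for $\Pi(f)$ from below.

We use the standard two-prior bound (Tsybakov, 2009, Section 2.7.4). Suppose that two priors give mixtures at total variation distance at most $1/2$. Suppose also that under them the target lies, with probability tending to one, in two intervals at distance $\Delta$. Then every estimator, randomized or not, has maximal risk at least $c\Delta$.

*The perturbations.* Write $x=(x_1,x')$ and $Q'=[0,\varrho]^{d-1}$. For $\varsigma\in\{0,1\}$, let $\chi$ be smooth and supported in $(-1,1)$, with
$$\chi(t)=1+\varsigma t\quad(|t|\le1/2),\qquad \int_{-1}^0\chi=\int_0^1\chi=0.$$
We consider
$$f(x)=f_0(x)+\chi(x_1/h)\,w(x'),\qquad |w|\le h^\beta, \tag{13}$$
with $w$ supported in $Q'$ and $h\to0$. We take $f_0=f_*$ except in Case 3. We round $h$ so that $Q'$ splits into $M\asymp h^{1-d}$ cubes $h(\nu+[0,1]^{d-1})$.

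In each case below, $\|f-f_*\|_\beta\le C$, and $f-f_*$ tends to zero uniformly together with its gradient. So $f$ is a density satisfying (A2) for large $L$.

For $x'\in Q'$, the function $f(\cdot,x')$ crosses $\delta$ exactly once in $[-2\varrho,2\varrho]$, at a point $t=O(h^\beta)$. Since $\int_0^1\chi=0$,
$$\Pi(f)=\text{const}+\int_{Q'}\Gamma(w(x'))\,dx',\qquad \Gamma(w)=\int_t^0f(s,x')\,ds,$$
where the constant depends only on $f_0$. When $f_0=f_*$, the integrand is affine in $s$, with values $\delta$ at $t$ and $\delta+w$ at $0$. Hence
$$\Gamma(w)=\frac{w(\delta+w/2)}{\lambda+\varsigma w/h}. \tag{14}$$

*Case 1.* Take $\varsigma=0$. Compare $w=0$ with $w=h^\beta\psi(x')$, where $0\le\psi\le1$ is a fixed nonzero smooth function supported in $Q'$. By (14) the values of $\Pi$ differ by at least $ch^\beta$. The $\chi^2$-divergence of one observation is at most $Ch^{2\beta+1}$. Choosing $h\asymp n^{-1/(2\beta+1)}$ with a small constant gives the bound $cn^{-\rho_1}$.

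*Case 2.* Take $\varsigma=1$. Let $\psi$ be smooth, nonzero and supported in $(0,1)^{d-1}$, with $|\psi|\le1$ and $\int\psi=0$. Compare $w=0$ with
$$w=h^\beta\sum_\nu\sigma_\nu\,\psi(x'/h-\nu),$$
where the $\sigma_\nu$ are independent fair signs. By (14),
$$\Gamma(w)=\frac{\delta w}\lambda-\frac{\delta w^2}{\lambda^2h}+o(h^{2\beta-1}).$$
Since $\int w=0$, for every choice of signs $\Pi(f)\le\Pi(f_*)-ch^{2\beta-1}$.

Write $f=f_*+\sum_\nu\sigma_\nu u_\nu$. The $u_\nu$ have disjoint supports and zero integrals, and $\tau_\nu=\int u_\nu^2/f_*\le Ch^{2\beta+d}$. With $\sigma'$ an independent copy of $\sigma$, the second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+\sum_\nu\sigma_\nu\sigma_\nu'\tau_\nu\Big)^n\le\exp\Big(\frac{n^2}2\sum_\nu\tau_\nu^2\Big)\le\exp\big(Cn^2h^{4\beta+d+1}\big).$$
Choosing $h\asymp n^{-2/(4\beta+d+1)}$ with a small constant gives the bound $cn^{-\rho_2}$.

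*Case 3.* By Case 1 we may assume $\rho_3\le\rho_1$, that is, $d\ge2\beta^2-\beta$. Take $\varsigma=0$, $h\asymp h_0$, $\kappa=\lceil\log n\rceil$ and $b=h^\beta/(\lambda\kappa)$. Let $\Xi$ be smooth, supported in $Q$, and equal to one on $[-\varrho,\varrho]^d$. Put
$$f_0=f_*+\partial_1\big\{\pi^{-1}b^{\beta+1}\sin(\pi x_1/b)\,\Xi(x)\big\}.$$
On $[-\varrho,\varrho]^d$ this equals $\delta+\lambda x_1+b^\beta\cos(\pi x_1/b)$.

The crossing point now solves $\lambda t+w=-b^\beta\cos(\pi t/b)$. In particular, $\cos(\pi t/b)=\cos(\pi w/(\lambda b))+O(b^{\beta-1})$. Therefore, uniformly in $|w|\le h^\beta$,
$$\begin{aligned}\Gamma(w)&=-\delta t+\frac{w^2-(\lambda t+w)^2}{2\lambda}+O(b^{\beta+1})\\&=\frac{\delta w+w^2/2}\lambda+\frac\delta\lambda\,b^\beta\Big\{\cos\Big(\frac{\pi w}{\lambda b}\Big)+o(1)\Big\}.\end{aligned} \tag{15}$$

Let $0\le\psi\le1$ be smooth, supported in $(0,1)^{d-1}$, and equal to one on a set of measure at least $3/4$. Put
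$$w=\lambda b\sum_\nu\xi_\nu\,\psi(x'/h-\nu).$$
The $\xi_\nu$ are independent $\mathrm{Bin}(\kappa,1/2)$ variables, conditioned to be even under the first prior and odd under the second. Since $\sum_r(-1)^r\binom\kappa rr^l=0$ for $l<\kappa$, the two laws of $\xi_\nu$ have the same moments of all orders below $\kappa$.

The polynomial part of (15) therefore has the same mean under both priors. The means of $\cos(\pi\xi_\nu\psi)$ differ by $2$ where $\psi=1$, and by at least $-2$ elsewhere. So the prior means of $\Pi(f)$ differ by at least $cb^\beta$.

Under each prior, $\Pi(f)$ is a constant plus $M$ independent terms of size $O(h^{\beta+d-1})$. Its standard deviation is $O(h^{\beta+(d-1)/2})$. This is $o(b^\beta)$, because $\beta^2\le(d+\beta)/2<\beta+(d-1)/2$. Chebyshev's inequality gives the required separation.

It remains to compare the mixtures. The probability of each cell $[-h,h]\times h(\nu+[0,1]^{d-1})$ is at most $Ch^d$ and does not depend on $w$. Condition on the cell, if any, that contains each observation. Both mixtures then become products over cells.

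Consider a cell with $n_\nu$ observations. The likelihood ratio with respect to $f_0$ is $\prod_l\{1+\lambda b\xi_\nu e(X_l)\}$, where
$$e(x)=\chi(x_1/h)\,\psi(x'/h-\nu)/f_0(x).$$
The function $e$ is bounded by $C$ and has conditional mean zero under $f_0$. Expand the difference of the two averaged likelihood ratios in the orthogonal products $\prod_{l\in S}e(X_l)$. The coefficients vanish for $|S|<\kappa$ and are at most $2h^{\beta|S|}$ in absolute value otherwise. Since $\mathbb E\binom{n_\nu}r\le(Cnh^d)^r/r!$, the mean square of the difference, averaged over $n_\nu$, is at most
$$4\sum_{r\ge\kappa}\frac{(Cnh^{2\beta+d})^r}{r!}\le\frac{C^\kappa}{\kappa!}.$$
The total variation distance is thus at most $M(C^\kappa/\kappa!)^{1/2}$, which tends to zero because $\kappa\ge\log n$. We obtain the bound $cb^\beta\ge cn^{-\rho_3}(\log n)^{-\beta}$. □

**Proof of Theorem 3**

*Upper bound.* The event $\mathcal E$ still has probability at least $1-1/n$. On it, the first two coordinates of $\tilde F$ are within $\varepsilon_n=C(\log n)^{1/2}h_0^\beta$ of those of $F$. The functionals $T(\theta)$ and $\mathbb E[m^2(X)\varphi(X)]$ involve only these coordinates. By (6), their plug-in estimators $\Psi_n(\tilde F)$ have error $O(\varepsilon_n)$, uniformly in $\theta$.

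Estimate $\mathbb E[Y^2\varphi(X)]$ by the average of $Y_l^2I\{\tilde F_1(X_l)>\delta\}$ over $I_1$. By Lemma 3(i), its mean absolute error on $\mathcal E$ is $O(\varepsilon_n+n^{-1/2})$. Since $N=\mathbb E[Y^2\varphi(X)]-\mathbb E[m^2(X)\varphi(X)]$, formula (4) gives the claim.

*Lower bound.* Use $h$, $b$, $\kappa$ and the priors of Case 3, but with $f_0=f_*$. In the reduction take
$$v_0(x)=\frac14+\frac18\sin(\pi x_1/b).$$
Now $t=-w/\lambda$, and $N_0=\text{const}+\int_{Q'}\Gamma_1(w(x'))\,dx'$, where
$$\Gamma_1(w)=\frac{\Gamma(w)}4+\frac18\int_t^0\sin\Big(\frac{\pi s}b\Big)(\delta+\lambda s+w)\,ds+\frac w8\int_0^h\sin\Big(\frac{\pi s}b\Big)\chi\Big(\frac sh\Big)\,ds.$$
By (14) and integration by parts,
$$\Gamma_1(w)=\frac{\delta w+w^2/2}{4\lambda}+\frac{\delta b}{8\pi}\Big\{\cos\Big(\frac{\pi w}{\lambda b}\Big)-1\Big\}+O(bh^\beta).$$
As in Case 3, the prior means of $N_0$ differ by at least $cb$. The standard deviations are $O(h^{\beta+(d-1)/2})$, which is $o(b)$ for every $d\ge2$. The total variation bound of Case 3 applies unchanged, since it did not use the restriction on $d$. Hence $R_n'\ge cb\ge cn^{-\beta/(2\beta+d)}/\log n$. □
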